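\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CID}{C^d_{\mathrm{ID}}}
\newcommand{\CSID}{C^d_{\mathrm{SID}}}
\newcommand{\CPID}{C^d_{\mathrm{PID}}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Perfectly Secure Deterministic Identification with Feedback over
State-Dependent Wiretap Channels Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
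In identification, the receiver only tests whether one identity of its
choice was sent. With noiseless feedback over a noisy channel, even a
deterministic encoder can handle doubly exponentially many identities.
Gholamian, Zhao, Deppe, Boche, and Schaefer showed that the same rate is
attainable with vanishing leakage to a wiretapper, provided that the
private feedback contains some entropy that the wiretapper lacks.

We ask when the leakage can be made exactly zero, for finite memoryless
channels of positive non-secure capacity. If distinct inputs induce
distinct distributions at the wiretapper, the answer is a rank
criterion. The full capacity is attained when, for some input, the
nonzero rows of the joint output matrix are linearly dependent.
Otherwise the capacity is zero, and the leakage of every reliable code
obeys an exponential lower bound. For almost every channel, perfect
secrecy is therefore possible exactly when the receiver has more output
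letters than the wiretapper.

Without the distinctness assumption, the question is undecidable. This
holds for rational channels with fixed alphabets and fixed marginal
channels, all of which have full capacity under vanishing leakage. We
also construct a two-state channel whose perfectly secure capacity is
$\log 46$ when the state probability is rational and zero when it is
irrational. Hence no single-letter formula with bounded auxiliary
alphabets describes this capacity. With local randomness at the encoder,
by contrast, positivity is decided by one system of linear equations.
\end{abstract}

\section{Introduction}

In the identification (ID) problem of Ahlswede and Dueck~\cite{AD89a},
the receiver selects an identity and decides whether it is the one held
by the sender. Randomized codes accommodate a number of identities that
is doubly exponential in the blocklength. Noiseless feedback lets a
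deterministic encoder reach the same scale, because the channel noise
becomes randomness shared by both terminals~\cite{AD89b}. Recent work
treats second-order rates~\cite{MDJ26} and the combination of ID with
transmission and state sensing~\cite{GMFJD26}, in both cases without
secrecy.

Secrecy is inexpensive in ID, since only a short tag has to be
protected. For randomized encoders this leads to the dichotomy theorem
of Ahlswede and Zhang~\cite{AZ95} and to its counterpart with secure
feedback, due to Ahlswede and Cai~\cite{AC06}. Gholamian, Zhao, Deppe,
Boche, and Schaefer~\cite{GZDBS26} removed the local randomness, with
sensing devices that lack a reliable generator in mind. Their encoder
hashes the feedback into an almost uniform, almost secret key. This
attains the non-secure capacity whenever $H(Y|Z,X=x)>0$ for some
admissible input $x$.

The leakage of that scheme tends to zero but need not equal zero. Exact
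secrecy is obtained in~\cite[Corollary~2]{GZDBS26} when the
wiretapper's channel ignores its input, and we know of no other
zero-leakage result for this model. We study how far the theorem
of~\cite{GZDBS26} can be strengthened in this direction. In other words,
we ask whether feedback can still replace a random number generator
when secrecy must be perfect.

For channels whose inputs induce distinct distributions at the
wiretapper, we give a complete answer in terms of matrix ranks. The rank
condition itself is known. It is the weak independence of Berger and
Yeung~\cite{BY89}, and it characterizes when a \emph{randomized} function
of $Y$ can be independent of $Z$ without being independent of
$Y$~\cite{CMM15,RG17}. We show that no randomization is needed: the sign
of a permutation formed by the feedback symbols is an exactly secret
bit. Without a wiretapper, this is von Neumann's procedure for removing
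the bias of a coin~\cite{vN51}.

Our main result is that the criterion cannot be completed to all
channels, because the general question is undecidable. Earlier
impossibility results of this kind use channels with
memory~\cite{EP18,BSP20}, networks~\cite{Li23}, or transition
probabilities given as computable real numbers~\cite{BD20}.
Agarwal~\cite{Aga18} used undecidability to exclude certain
finite-letter formulas for Markov channels. Our channels are memoryless,
have fixed alphabets, and are given by rational numbers. The computation
is carried by linear relations among the output distributions of
deterministic feedback strategies. We show that these relations can
simulate matrix products, and then use Paterson's matrix encoding of the
Post correspondence problem~\cite{Pat70}.

Section~\ref{sec:model} contains the model, the results, and the
converse of the rank criterion. Section~\ref{sec:direct} constructs the
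perfectly secure codes. Section~\ref{sec:sim} constructs the channels
behind the undecidability result, and Section~\ref{sec:concl} lists open
questions.

\section{System Models and Main Results}\label{sec:model}

We use the model of~\cite{GZDBS26}. Alphabets are finite, logarithms are
binary, and $[k]=\{1,\ldots,k\}$. A memoryless channel $P_{YZ|X,S}$ is
driven by i.i.d.\ states with law $P_S$, which no terminal observes
directly. The receiver observes $Y$ and the wiretapper observes $Z$. The
sender learns each output $Y$ through a private noiseless link before it
chooses the next input. We write
\[
P(y,z|x)=\sum_s P_S(s)P_{YZ|X,S}(y,z|x,s),
\]
and denote the marginals of $P$ by $W(y|x)$ and $V(z|x)$.

The sensing constraint confines the sender to the set $\cX_D$ of inputs
$x$ for which the best estimate of $S$ from $(x,Y)$ has expected
distortion at most $D$. We abbreviate $\cX_D$ to $\cX$. Every joint
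channel $P$ occurs in this model, with all inputs admissible once $D$ is
large enough.

A \emph{strategy} $f$ of length $n\ge1$ consists of a first input
$x\in\cX$ and, for each $y\in\cY$, a strategy $f_y$ of length $n-1$ that
is followed after the feedback $y$. Let $A_f$ and $B_f$ be the
distributions of $Z^n$ and $Y^n$ under $f$, regarded as column vectors.
Both equal $1$ for the empty strategy, and
\begin{equation}\label{eq:rec}
A_f(z,\cdot)=\sum_y P(y,z|x)\,A_{f_y},
\qquad
B_f(y,\cdot)=W(y|x)\,B_{f_y}.
\end{equation}

\begin{definition}
An $(n,N,\lambda)$ deterministic ID feedback code consists of strategies
$f^1,\ldots,f^N$ of length $n$ and sets
$\mathcal D_1,\ldots,\mathcal D_N\subseteq\cY^n$ such that
\[
B_{f^i}(\mathcal D_i)\ge1-\lambda,
\qquad
B_{f^i}(\mathcal D_j)\le\lambda
\qquad(j\ne i).
\]
Its leakage is $\delta=\max_{i,j}\TV{A_{f^i}-A_{f^j}}$, where
$\TV{\cdot}=\frac12\|\cdot\|_1$. The code is secure if
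$\delta\le\lambda$, and perfectly secure if $\delta=0$.
\end{definition}

\begin{definition}
A rate $R>0$ is achievable if, for each $\lambda\in(0,1)$ and all
sufficiently large $n$, there is an $(n,N,\lambda)$ code with
$\log\log N\ge nR$. The capacity $\CID$ is the supremum of the
achievable rates, or zero if there are none. The capacities $\CSID$ and
$\CPID$ are defined in the same way with secure and perfectly secure
codes, respectively.
\end{definition}

Clearly $\CPID\le\CSID\le\CID$. By~\cite{AD89b},
\begin{equation}\label{eq:AD}
\CID=\max_{x\in\cX}H(Y|X=x)
\end{equation}
if the rows of $W$ are not all equal, and $\CID=0$ otherwise.
By~\cite[Theorem~1]{GZDBS26},
\begin{equation}\label{eq:source}
\CSID=\CID
\quad\text{if}\quad
H_{\mathrm{priv}}:=\max_{x\in\cX}H(Y|Z,X=x)>0.
\end{equation}

Let $\cY_x=\{y:W(y|x)>0\}$ and
$v_{x,y}=P(y,\cdot\,|x)\in\mathbb R^{\cZ}$. We call the input $x$
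\emph{rank deficient} if the vectors $v_{x,y}$, $y\in\cY_x$, are
linearly dependent. This implies $H(Y|Z,X=x)>0$, since otherwise these
vectors would have disjoint supports.

\begin{theorem}\label{thm:rank}
Assume $\CID>0$.
\begin{enumerate}
\item If some input is rank deficient, then $\CPID=\CID$.
\item If no input is rank deficient and the distributions $V(\cdot|x)$,
$x\in\cX$, are pairwise distinct, then $\CPID=0$. Moreover, every
$(n,N,\lambda)$ code with $N\ge2$ has leakage
\begin{equation}\label{eq:leak}
\delta\ge(1-2\lambda)\,\gamma\,\kappa^{n-1},
\end{equation}
where
\[
\gamma=\min_{x\ne x'}\TV{V(\cdot|x)-V(\cdot|x')}>0,
\qquad
\kappa=\min_{x}\ \min_{0\ne c\in\mathbb R^{\cY_x}}
\frac{\bigl\|\sum_y c_yv_{x,y}\bigr\|_1}{\sum_yW(y|x)|c_y|}\in(0,1].
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
If $Y$ and $Z$ are conditionally independent given $X$, then
$\CPID=\CID$. Furthermore, for fixed alphabets of at least two letters
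each, Lebesgue-almost every joint channel satisfies $\CSID=\CID>0$ and
\[
\CPID=
\begin{cases}
\CID,&|\cY|>|\cZ|,\\
0,&|\cY|\le|\cZ|.
\end{cases}
\]
\end{corollary}

\begin{proof}
For the first claim we may assume $\CID>0$, so that $|\cY_x|\ge2$ for
some $x$. All the vectors $v_{x,y}$ are multiples of $V(\cdot|x)$, so
this input is rank deficient. For almost every channel, all entries are
positive, $W$ and $V$ each have distinct rows, and every matrix
$P(\cdot,\cdot|x)$ has rank $\min\{|\cY|,|\cZ|\}$. Both claims now
follow from \eqref{eq:AD}, \eqref{eq:source}, and
Theorem~\ref{thm:rank}.
\end{proof}

Theorem~\ref{thm:rank} leaves open the channels that have no
rank-deficient input but have two inputs with the same distribution at
the wiretapper. The next theorem shows that such channels can simulate
matrix products. Put
\[
\alpha=(1,1,1),\qquad\beta=(1,-1,0)^{\mathsf T}.
\]

\begin{theorem}\label{thm:sim}
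For each $E\ge1$ there are channels $W$ and $V$, with
\[
|\cX|=46(E+1),\qquad|\cY|=46,\qquad|\cZ|=3912E+2,
\]
and an affine map with rational coefficients that has the following
property. It sends each tuple $(M_1,\ldots,M_E)$ of invertible
$3\times3$ matrices with entries in $[0,1]$ to a joint channel $P$ with
marginals $W$ and $V$ such that:
\begin{enumerate}
\item No input is rank deficient, $H_{\mathrm{priv}}>0$, and
$\CSID=\CID=\log46$.
\item $\CPID=\log46$ if
\begin{equation}\label{eq:hit}
\alpha M_{e_1}\cdots M_{e_m}\beta=0
\quad\text{for some $m\ge1$ and $e_1,\ldots,e_m\in[E]$.}
\end{equation}
\item If \eqref{eq:hit} fails, there is no perfectly secure code with
$N\ge2$ and $\lambda<1/2$, and hence $\CPID=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:undec}
There are fixed channels $W$ and $V$ such that no algorithm decides,
given a rational joint channel with these marginals and with
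$\CSID=\log46$, whether $\CPID$ equals $\log46$ or $0$. In the first
case, the least $n$ for which a perfectly secure $(n,2,1/3)$ code exists
is not bounded by any total computable function of the channel.
\end{corollary}

\begin{proof}
Given pairs of binary words $(u_e,u'_e)$, $e\in[5]$, it is undecidable
whether $u_{e_1}\cdots u_{e_m}=u'_{e_1}\cdots u'_{e_m}$ for some
nonempty sequence of indices~\cite{Nea15}. Let $\langle u\rangle$ be the
integer with binary expansion $u$. Following the idea of~\cite{Pat70},
put
\[
M_e=\begin{pmatrix}
2^{|u_e|}&0&0\\
0&2^{|u'_e|}&0\\
\langle u_e\rangle&\langle u'_e\rangle&1
\end{pmatrix}.
\]
By induction on $m$,
\[
\alpha M_{e_1}\cdots M_{e_m}
=\bigl(\langle1u_{e_1}\cdots u_{e_m}\rangle,\
\langle1u'_{e_1}\cdots u'_{e_m}\rangle,\ 1\bigr).
\]
Thus \eqref{eq:hit} holds exactly when the instance has a solution.
Dividing each $M_e$ by its largest entry does not affect \eqref{eq:hit},
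so Theorem~\ref{thm:sim} with $E=5$ gives the first claim. A computable
bound on $n$ would let us decide \eqref{eq:hit} by checking finitely
many codes in exact arithmetic.
\end{proof}

Call a condition on channels with given alphabets a \emph{finite-letter
criterion} if it is a first-order formula in the entries of $P$ over
$(\mathbb R,+,\cdot,<,\exp)$, with arbitrary real constants. This covers
rank conditions. It also covers comparisons between entropy expressions
that involve a fixed number of channel uses and are maximized or
minimized over finitely many auxiliary variables of bounded cardinality.

\begin{corollary}\label{cor:rational}
There is a state-dependent wiretap channel with state alphabet $\{0,1\}$
and all inputs admissible such that, for $\theta=P_S(1)\in[0,1]$,
\[
\CSID=\log46,
\qquad
\CPID=
\begin{cases}
\log46,&\theta\text{ rational},\\
0,&\theta\text{ irrational}.
\end{cases}
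\]
For the alphabets of this channel, no finite-letter criterion is
equivalent to $\CPID>0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sim} with $E=2$ and
\[
M_1=\begin{pmatrix}1&0&0\\0&1&0\\\theta&0&1\end{pmatrix},
\qquad
M_2=\begin{pmatrix}1&0&0\\0&1&0\\0&1&1\end{pmatrix}.
\]
The resulting channel is affine in $\theta$, so
$P_\theta=(1-\theta)P_0+\theta P_1$ is the average of a two-state
channel. A product with $m_1$ factors $M_1$ and $m_2$ factors $M_2$
sends $\alpha$ to $(1+m_1\theta,\,1+m_2,\,1)$. Hence \eqref{eq:hit} says
that $m_1\theta=m_2$ for nonnegative integers that are not both zero,
which means that $\theta$ is rational.

By Wilkie's theorem~\cite{Wil96}, every subset of $\mathbb R$ definable
with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of
points and intervals. Substituting $P_\theta$ into a finite-letter
criterion for $\CPID>0$ would define $\mathbb Q\cap[0,1]$, which is not
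of this form.
\end{proof}

\begin{remark}
If the entries of $P$ have common denominator $Q$, the leakage of a code
of length $n$ is a multiple of $Q^{-n}$. The undecidability in
Corollary~\ref{cor:undec} therefore persists if we only require the
leakage to decay faster than every exponential in $n$.
\end{remark}

These phenomena are caused by the determinism of the encoder. To see
this, call a code \emph{randomized} if it assigns to each identity a
probability distribution on strategies, and average $A_f$ and $B_f$
accordingly. Let $\mathbf 1_y$ be the unit vector of $y$ in
$\mathbb R^{\cY}$.

\begin{proposition}\label{prop:random}
Assume $\CID>0$. Perfectly secure randomized codes achieve a positive
rate if and only if there is no linear map
$\Lambda:\mathbb R^{\cZ}\to\mathbb R^{\cY}$ with
\begin{equation}\label{eq:Lambda}
\Lambda v_{x,y}=W(y|x)\mathbf 1_y\qquad\text{for all }x,y.
\end{equation}
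In that case they achieve every positive rate below $\CID$.
\end{proposition}

\begin{remark}
Let $Y=X\oplus S_1$ and $Z=X\oplus S_2$ be binary, where $(S_1,S_2)$ has
full support and neither component is uniform. Then $\CSID=H(S_1)$ by
\eqref{eq:source}. By Theorem~\ref{thm:rank}, $\CPID=H(S_1)$ if $S_1$
and $S_2$ are independent, and $\CPID=0$ under any dependence. A map
satisfying \eqref{eq:Lambda} would be invertible here, and would force
the Markov chain $X-Y-Z$. So whenever the noises are dependent and this
chain fails, perfect secrecy is possible with local randomness and
impossible without it.
\end{remark}

All the proofs rest on one notion. A \emph{hidden pair} consists of two
strategies $f,g$ of equal length with
\[
A_f=A_g,\qquad B_f\ne B_g.
\]
Any two strategies of an $(n,N,\lambda)$ code satisfy
\begin{equation}\label{eq:bob}
\TV{B_{f^i}-B_{f^j}}
\ge B_{f^i}(\mathcal D_i)-B_{f^j}(\mathcal D_i)\ge1-2\lambda.
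\end{equation}
Hence a perfectly secure code with $N\ge2$ and $\lambda<1/2$ contains a
hidden pair. Section~\ref{sec:direct} shows, conversely, that a single
hidden pair gives $\CPID=\CID$.

We close this section with the converse part of Theorem~\ref{thm:rank}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}, part 2]
Linear independence and compactness give $\kappa>0$, and the triangle
inequality gives $\kappa\le1$. We show by induction on $n\ge1$ that all
strategies $f,g$ of length $n$ satisfy
\begin{equation}\label{eq:ind}
\|A_f-A_g\|_1\ge\gamma\kappa^{n-1}\|B_f-B_g\|_1.
\end{equation}
If their first inputs differ, the marginal of $Z_1$ already gives
$\|A_f-A_g\|_1\ge2\gamma$, which implies \eqref{eq:ind}. Suppose both
start with $x$. For $n=1$, both sides vanish. For $n>1$, we use
\eqref{eq:rec}, the definition of $\kappa$, and the induction hypothesis
in turn:
\begin{align*}
\|A_f-A_g\|_1
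&=\sum_{\mathbf z\in\cZ^{n-1}}
\Bigl\|\sum_{y\in\cY_x}
\bigl(A_{f_y}(\mathbf z)-A_{g_y}(\mathbf z)\bigr)v_{x,y}\Bigr\|_1\\
&\ge\kappa\sum_yW(y|x)\,\|A_{f_y}-A_{g_y}\|_1\\
&\ge\gamma\kappa^{n-1}\sum_yW(y|x)\,\|B_{f_y}-B_{g_y}\|_1
=\gamma\kappa^{n-1}\|B_f-B_g\|_1.
\end{align*}
Combining \eqref{eq:ind} with \eqref{eq:bob} proves \eqref{eq:leak}, and
hence $\CPID=0$.
\end{proof}

\section{Direct Part (Achievability) of Theorem~\ref{thm:rank}}
\label{sec:direct}

Assume $\CID>0$, and fix inputs $x',x''$ with
$W(\cdot|x')\ne W(\cdot|x'')$. Part~1 of Theorem~\ref{thm:rank} follows
from the next two lemmas.

\begin{lemma}\label{lem:det}
If some input $x_0$ is rank deficient, there is a hidden pair of length
at most $|\cZ|+2$.
\end{lemma}

\begin{proof}
Choose distinct $b_1,\ldots,b_r\in\cY_{x_0}$, with $r\le|\cZ|+1$, such
that $v_{x_0,b_1},\ldots,v_{x_0,b_r}$ are linearly dependent. Define
\[
\chi(y^r)=
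\begin{cases}
\operatorname{sgn}\pi,
&y^r=(b_{\pi(1)},\ldots,b_{\pi(r)})\text{ for a permutation }\pi,\\
0,&\text{otherwise}.
\end{cases}
\]
For every $z^r$, the Leibniz formula gives
\begin{equation}\label{eq:det}
\sum_{y^r}\chi(y^r)\prod_{t=1}^rP(y_t,z_t|x_0)
=\det\bigl[P(b_i,z_t|x_0)\bigr]_{i,t\in[r]}=0,
\end{equation}
because the rows of this matrix are linearly dependent. Thus the two
signs are equally likely, whatever the wiretapper observes.

Both strategies first send $x_0$ a total of $r$ times. Then $f$ sends
$x''$ if $\chi(Y^r)=1$ and $x'$ otherwise, while $g$ sends $x''$ if
$\chi(Y^r)=-1$ and $x'$ otherwise. The difference $(A_f-A_g)(z^r,z)$ is
the left side of \eqref{eq:det} multiplied by $V(z|x'')-V(z|x')$, so it
is zero. The history $(b_1,\ldots,b_r)$ has positive probability. After
it, the last output has law $W(\cdot|x'')$ under $f$ and $W(\cdot|x')$
under $g$. Hence $B_f\ne B_g$.
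\end{proof}

\begin{remark}
The outcome $\chi=0$ is essential. The probability of a subset of
$\cY^r$ is a polynomial in $W(\cdot|x_0)$ that equals $0$ or $1$ at each
vertex of the simplex. It can therefore equal $1/2$ only on a null set
of channels. So for almost every channel, no fixed-length hash of the
kind used in~\cite{GZDBS26} is exactly uniform.
\end{remark}

\begin{lemma}\label{lem:code}
If a hidden pair exists, then $\CPID=\CID$.
\end{lemma}

The proof is the tagging construction of~\cite{AD89b}, also used
in~\cite{GZDBS26}, with the tag carried by the hidden pair $(f,g)$. Fix
$\lambda\in(0,1)$ and $0<R<R_0<\CID$, and choose an integer $\tau$ with
$2^{-\tau}\le\lambda/4$. Since $B_f\ne B_g$, the law of large numbers
provides an integer $\rho$ such that $\rho$ independent runs let the
receiver distinguish $f$ from $g$, with error at most $\lambda/(4\tau)$
under either hypothesis. Let $q$ be $\tau\rho$ times the length of $f$.
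This number does not depend on $n$.

\paragraph*{Phase I: Common Randomness}
The sender repeats a maximizer $x^\star$ of \eqref{eq:AD} for $n$ channel
uses. Let $\mu$ be the law of $Y^n$, and put
\[
\mathcal G_n=\{y^n:\mu(y^n)\le2^{-nR_0}\}.
\]
For large $n$ we have $\mu(\mathcal G_n)\ge1-\lambda/4$.

\paragraph*{Phase II: Choice of the Tags}
Let $N=\lceil2^{2^{(n+q)R}}\rceil$. Draw tags
$\phi_i(y^n)\in\{0,1\}^\tau$ independently and uniformly, for $i\in[N]$
and $y^n\in\cY^n$. Since
$\sum_{y^n\in\mathcal G_n}\mu(y^n)^2\le2^{-nR_0}$, Hoeffding's inequality
gives, for $i\ne j$,
\[
\Pr\Bigl\{\mu\bigl(\mathcal G_n\cap\{\phi_i=\phi_j\}\bigr)
>\lambda/2\Bigr\}
\le\exp\bigl(-\lambda^22^{nR_0}/8\bigr).
\]
For large $n$ this is less than $N^{-2}$. We may therefore fix the tags
so that $\mu\{\phi_i=\phi_j\}\le3\lambda/4$ for all $i\ne j$.

\paragraph*{Phase III: Transmission of the Tag}
For each bit of $\phi_i(Y^n)$, the sender performs $\rho$ runs of $f$ if
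the bit is $0$, and $\rho$ runs of $g$ if it is $1$. Each run uses only
its own feedback. The receiver decodes the bits and accepts identity $j$
if the result is $\phi_j(Y^n)$.

\paragraph*{Reliability Analysis}
The tag is decoded incorrectly with probability at most $\lambda/4$,
which bounds the error of the first kind. A false acceptance requires a
decoding error or equal tags, so its probability is at most
$\lambda/4+3\lambda/4=\lambda$.

\paragraph*{Security Analysis}
Condition on both output sequences of Phase~I. The tag is then fixed,
the runs are independent, and each has law $A_f=A_g$ at the wiretapper.
Under every identity, the wiretapper's entire observation therefore has
the law
\[
V(\cdot|x^\star)^{\otimes n}\otimes A_f^{\otimes\tau\rho}.
\]

\paragraph*{Distortion, Rate, and Conclusion}
All inputs are admissible, so the sensing constraint holds at every
channel use. The blocklength is $n+q$, and $\log\log N\ge(n+q)R$. This
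proves Lemma~\ref{lem:code} and completes the proof of
Theorem~\ref{thm:rank}.\hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop:random}]
If $\Lambda$ satisfies \eqref{eq:Lambda}, then \eqref{eq:rec} and
induction give $B_f=\Lambda^{\otimes n}A_f$ for every strategy of length
$n$. By linearity, the same holds for mixtures of strategies. Equal laws
at the wiretapper thus imply equal laws at the receiver, and
\eqref{eq:bob} excludes perfectly secure codes with $N\ge2$ and
$\lambda<1/2$.

If no such $\Lambda$ exists, some linear relation among the $v_{x,y}$
fails for the vectors $W(y|x)\mathbf 1_y$. That is, there are numbers
$c_{x,y}\in[-1,1]$ and an output $y_0$ with
\[
\sum_{x,y}c_{x,y}v_{x,y}=0,
\qquad
\sum_xc_{x,y_0}W(y_0|x)\ne0.
\]
Define two randomized strategies, one for each sign. Send a uniform
input $X$ and observe $Y$. Then send $x''$ with probability
$(1\pm c_{X,Y})/2$, and $x'$ otherwise. The laws at the wiretapper differ
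by
\[
|\cX|^{-1}\sum_{x,y}c_{x,y}v_{x,y}\otimes
\bigl(V(\cdot|x'')-V(\cdot|x')\bigr)=0.
\]
On the sequences starting with $y_0$, the laws at the receiver differ by
a nonzero multiple of $W(\cdot|x'')-W(\cdot|x')$. The proof of
Lemma~\ref{lem:code} applies to this pair, with fresh randomness in each
run.
\end{proof}

\section{Simulation of Matrix Products: Proof of Theorem~\ref{thm:sim}}
\label{sec:sim}

Put $k=46$. We store a row vector $a\in\mathbb R^3$ in $k$ distributions
at the wiretapper that lie on a line, at positions $ap_1,\ldots,ap_k$.
Here $p_1,\ldots,p_k$ are fixed column vectors. One additional channel
use replaces $a$ by $aM_e$, and two positions coincide exactly when
$a\beta=0$. The main task is to show that arbitrary strategies cannot
bypass this mechanism.

\paragraph*{Step I: A Rigid Point Configuration}
Fix $p_1,\ldots,p_k\in\mathbb Q^3$ with the following properties.
\begin{itemize}
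\item[(P1)] $p_1-p_2=\beta$. For all other pairs $i<j$, every entry of
$p_j-p_i$ is positive.
\item[(P2)] Any four of the points are affinely independent.
\item[(P3)] For any $14$ distinct indices $i_1,j_1,\ldots,i_7,j_7$, the
$7\times7$ matrix with rows
$(1,p_{i_r}^{\mathsf T},p_{j_r}^{\mathsf T})$ is invertible.
\end{itemize}

To see that such points exist, note that (P2) and (P3) require finitely
many determinants to be nonzero. Each is a nonzero polynomial, since its
entries outside the column of ones are distinct variables. So some
configuration satisfies (P2) and (P3). An invertible linear map of
$\mathbb R^3$ preserves both properties and can send $p_1-p_2$ to
$\beta$. Hence none of the determinants vanishes identically on the
affine space $\{p_1-p_2=\beta\}$. In this space, (P1) defines an open
set. It is nonempty, as it contains $p_1=\beta$, $p_2=0$, and
$p_j=(j,j,j)^{\mathsf T}$ for $j\ge3$. It therefore contains a rational
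point at which no determinant vanishes.

A family $(F_j)_{j\in[k]}$ of column vectors or scalars is \emph{affine}
if $F_j=G+Up_j$ for some vector $G$ and some matrix $U$ with three
columns. By (P2), $U$ is unique, and we call it the \emph{slope}. The
family is constant exactly when $U=0$.

\begin{lemma}\label{lem:rigid}
\leavevmode
\begin{enumerate}
\item A nonconstant affine family takes each value at most three times.
In particular, an affine family with at most two values is constant.
\item Let $\sigma:[k]\to[k]$ be any map and let $\zeta$ be a row vector.
If the scalar family $(\zeta p_{\sigma(j)})_{j\in[k]}$ is affine and
nonconstant, then its slope is $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (P2), four equal values force $U=0$. This proves part~1.

For part~2, write $\zeta p_{\sigma(j)}=c+\xi p_j$ with $\xi\ne0$. If
$\sigma$ has four fixed points, (P2) gives $\xi=\zeta$. Suppose it has at
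most three. Then there are at least $43$ arcs $(j,\sigma(j))$ with
$j\ne\sigma(j)$. By part~1, every index has at most three preimages
under $\sigma$, so it lies on at most four arcs. Each arc thus shares an
endpoint with at most six others, and greedy selection yields
$\lceil43/7\rceil=7$ pairwise disjoint arcs. The matrix in (P3) for
these arcs annihilates the nonzero vector $(c,\xi,-\zeta)^{\mathsf T}$,
which is a contradiction.
\end{proof}

The scalar affine families form a four-dimensional subspace of
$\mathbb R^k$. Let $h_1,\ldots,h_{42}$ be a rational basis of its
orthogonal complement. Then
\begin{equation}\label{eq:check}
(F_j)_j\text{ is affine}
\iff
\sum_jh_r(j)F_j=0\quad\text{for all }r\in[42].
\end{equation}
By (P2), there are also rational row vectors $w_1,\ldots,w_k$ with
$\sum_jw_j=0$ and $\sum_jp_jw_j=I_3$. For every affine family with slope
$U$ and every column vector $u$, they satisfy
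\begin{equation}\label{eq:slope}
\sum_j(w_ju)F_j=Uu.
\end{equation}

\paragraph*{Step II: The Channel}
Let $\cX=\{0,\ldots,E\}\times[k]$ and $\cY=[k]$, with addition on $[k]$
taken modulo $k$. We call $e$ the \emph{group} of the input $(e,i)$. The
wiretapper's output will always display the group. Let
\[
\cT=\{0\}\cup([k]\times[42]),\qquad|\cT|=1933.
\]
For $x=(e,i)$ with $e\ge1$, define functions $c_{x,t}$ on $[k]$, for
$t\in\cT$, by
\begin{equation}\label{eq:tests}
c_{x,0}(j)=w_jM_ep_i,
\qquad
c_{x,(i',r)}(j)=\mathbf 1\{i=i'\}\,h_r(j).
\end{equation}
Each of them sums to zero over $j$. Fix a rational $\epsilon>0$ so small
that all the numbers $\epsilon c_{x,t}(j)$ and $\epsilon\alpha p_i$ lie
in $[-1/4,1/4]$, for all matrices with entries in $[0,1]$.

On the input $(0,i)$, the wiretapper observes $Z=(0,Y)$, where
\[
W(1|(0,i))=\tfrac12+\epsilon\alpha p_i,
\qquad
W(2|(0,i))=\tfrac12-\epsilon\alpha p_i.
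\]
On an input $x=(e,i)$ with $e\ge1$, the channel draws a uniform index
$j\in[k]$ and gives $j+i$ to the receiver. The wiretapper gets either
$j$ itself, or a random $t\in\cT$ together with a sign whose bias
depends on $j$. Precisely,
\begin{equation}\label{eq:channel}
P\bigl(j+i,(e,j)\,\big|\,x\bigr)=\frac1{2k},
\qquad
P\bigl(j+i,(e,t,\pm)\,\big|\,x\bigr)
=\frac{1\pm\epsilon c_{x,t}(j)}{4k|\cT|},
\end{equation}
and all other entries are zero. This gives
$|\cZ|=2+E(k+2|\cT|)=3912E+2$.

The entries of $P$ are affine in the matrices, with rational
coefficients. For $e\ge1$, the output $Y$ is uniform, and the
wiretapper's letters have probabilities $1/(2k)$ and $1/(4|\cT|)$. So
$W$ and $V$ do not depend on the matrices. For every input $x$ and every
$y\in\cY_x$, some letter $z$ occurs together with $y$ and with no other
output. Hence no input is rank deficient. The letters $(e,t,\pm)$ occur
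together with every $y$, so $H_{\mathrm{priv}}>0$. Since the rows of $W$
are not all equal, \eqref{eq:AD} and \eqref{eq:source} give
$\CSID=\CID=\log46$. This proves part~1 of the theorem.

Consider a strategy $f$ with first input $x=(e,i)$, $e\ge1$. Write
$f[j]=f_{j+i}$ for its continuation when the channel draws $j$, and put
\[
F_j(f)=A_{f[j]},
\qquad
T_t(f)=\sum_jc_{x,t}(j)F_j(f).
\]
By \eqref{eq:rec} and \eqref{eq:channel},
\begin{equation}\label{eq:view}
A_f\bigl((e,j),\cdot\bigr)=\frac{F_j(f)}{2k},
\qquad
A_f\bigl((e,t,\pm),\cdot\bigr)
=\frac{\sum_jF_j(f)\pm\epsilon T_t(f)}{4k|\cT|}.
\end{equation}
Thus, within a group, each $F_j(f)$ and each $T_t(f)$ is obtained from
$A_f$ by a linear map that does not depend on $i$. Conversely, these
vectors determine $A_f$.

Call a row vector \emph{reachable} if it equals
$\alpha M_{e_1}\cdots M_{e_m}$ for some $m\ge0$. The matrices are
nonnegative and invertible, so reachable vectors are nonnegative and
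nonzero. By (P1), for reachable $a$ and $i\ne i'$,
\begin{equation}\label{eq:collide}
ap_i=ap_{i'}
\iff
\{i,i'\}=\{1,2\}\text{ and }a\beta=0.
\end{equation}

\paragraph*{Step III: Achievability}
We claim that for each $a=\alpha M_{e_1}\cdots M_{e_m}$ there are
strategies $f^1,\ldots,f^k$ of length $m+1$ and vectors $G,\Delta$ with
the following three properties. First,
\begin{equation}\label{eq:line}
A_{f^l}=G+(ap_l)\Delta\qquad(l\in[k]).
\end{equation}
Second, the laws $B_{f^l}$ are not all equal. Third,
$B_{f^1}\ne B_{f^2}$ if $m\ge1$.

For $m=0$, let $f^l$ send $(0,l)$. Then \eqref{eq:line} holds by the
definition of the channel, and $B_{f^2}\ne B_{f^3}$ by (P1).

Given strategies for $a$, we construct strategies $g^1,\ldots,g^k$ for
$aM_e$. Let $g^l$ send $(e,l)$ and continue with $g^l[j]=f^j$. The family
$F_j(g^l)=A_{f^j}$, $j\in[k]$, does not depend on $l$ and is affine with
slope $\Delta a$. By \eqref{eq:check}, \eqref{eq:slope}, and
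\eqref{eq:tests},
\[
T_0(g^l)=(aM_ep_l)\Delta,
\qquad
T_t(g^l)=0\quad(t\ne0).
\]
Substitution into \eqref{eq:view} shows that
$A_{g^l}=G'+(aM_ep_l)\Delta'$, where $G'$ and $\Delta'$ do not depend on
$l$. At the receiver,
\[
B_{g^l}(y,\cdot)=B_{f^{y-l}}/k.
\]
If $B_{g^1}=B_{g^2}$, then $B_{f^{y-1}}=B_{f^{y-2}}$ for every $y$, and
all the laws $B_{f^j}$ would be equal. So $B_{g^1}\ne B_{g^2}$, and the
claim follows by induction.

If \eqref{eq:hit} holds, apply the claim to the corresponding vector $a$.
Then $ap_1=ap_2$ and $m\ge1$, so $(f^1,f^2)$ is a hidden pair.
Lemma~\ref{lem:code} proves part~2 of the theorem.

\paragraph*{Step IV: Converse}
The following lemma applies to arbitrary strategies, of any length.

\begin{lemma}\label{lem:reach}
Let $f^1,\ldots,f^k$ be strategies of length $n$ such that
$(A_{f^l})_{l\in[k]}$ is a nonconstant affine family with slope $U$. Then
the row space of $U$ contains a reachable vector.
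\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ there is no nonconstant family, so let
$n\ge1$. Call a family \emph{derived} if it has the form
$(\Phi A_{f^l})_l$ for a linear map $\Phi$. Such a family is affine with
slope $\Phi U$, whose rows lie in the row space of $U$. It thus suffices
to find a reachable vector in the row space of the slope of some derived
family.

For each group, the probabilities that $Z_1$ displays this group form a
derived family with values in $\{0,1\}$. By Lemma~\ref{lem:rigid}, this
family is constant. Hence all first inputs belong to one group $e$, and
we write them as $(e,\sigma(l))$.

\emph{Case $e=0$.} The family $(\alpha p_{\sigma(l)})_l$ is derived,
since $2\epsilon\alpha p_{\sigma(l)}$ is the difference between the
probabilities of $Z_1=(0,1)$ and $Z_1=(0,2)$. If this family is
nonconstant, Lemma~\ref{lem:rigid} shows that its slope is $\alpha$,
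which is reachable. Otherwise, $Y_1$ has the same law $\nu$ for all $l$,
and
\[
A_{f^l}((0,y),\cdot)=\nu(y)A_{f^l_y},
\qquad\nu(y)>0,\quad y\in\{1,2\}.
\]
Both families $(A_{f^l_y})_l$ are then derived, and at least one of them
is nonconstant. The induction hypothesis applies to it.

\emph{Case $e\ge1$.} By \eqref{eq:view}, the families $(F_j(f^l))_l$ and
$(T_t(f^l))_l$ are derived, for all $j$ and $t$. If $(F_j(f^l))_l$ is
nonconstant for some $j$, apply the induction hypothesis to
$f^1[j],\ldots,f^k[j]$. We may therefore assume that $F_j(f^l)=F_j$ does
not depend on $l$.

Now $A_{f^l}$ depends on $l$ only through $\sigma(l)$. By
Lemma~\ref{lem:rigid}, $\sigma$ takes at least three values. For each
$r\in[42]$, the derived family
\[
T_{(\sigma(1),r)}(f^l)
=\mathbf 1\{\sigma(l)=\sigma(1)\}\sum_jh_r(j)F_j
\]
has at most two values, so it is constant. The indicator is not
constant, and thus the sum vanishes. By \eqref{eq:check}, the family
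$(F_j)_j$ is affine. Let $U'$ be its slope. Then
\[
T_0(f^l)=U'M_ep_{\sigma(l)},
\qquad
T_t(f^l)=0\quad(t\ne0).
\]
If $U'=0$, then \eqref{eq:view} makes $A_{f^l}$ independent of $l$,
contrary to assumption. So $U'\ne0$. The induction hypothesis, applied to
$f^1[1],\ldots,f^1[k]$, gives a row vector $\psi$ such that $a=\psi U'$
is reachable. The scalar family
\[
\psi\,T_0(f^l)=aM_ep_{\sigma(l)}\qquad(l\in[k])
\]
is derived. It is nonconstant by \eqref{eq:collide}, because $aM_e$ is
reachable and $\sigma$ takes at least three values. By
Lemma~\ref{lem:rigid}, its slope is the reachable vector $aM_e$.
\end{proof}

Assume now that \eqref{eq:hit} fails. We show, by induction on the common
length of $f$ and $g$, that $A_f=A_g$ implies $B_f=B_g$. This is trivial
for length zero. For positive length, $A_f=A_g$ forces the two first
inputs into the same group $e$.

If $e=0$, then $Z_1=(0,Y_1)$. Hence $Y_1$ has the same law under both
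strategies, and $A_{f_y}=A_{g_y}$ for $y\in\{1,2\}$. The induction
hypothesis and \eqref{eq:rec} give $B_f=B_g$.

If $e\ge1$, let the first inputs be $(e,i)$ and $(e,i')$. By
\eqref{eq:view},
\[
F_j(f)=F_j(g)=:F_j,
\qquad
T_t(f)=T_t(g)
\]
for all $j$ and $t$. If $i=i'$, then $A_{f_y}=A_{g_y}$ for all $y$, and
induction again gives $B_f=B_g$.

Suppose $i\ne i'$. The equalities for $t=(i,r)$ read
$\sum_jh_r(j)F_j=0$, so $(F_j)_j$ is affine, with some slope $U$. The
equality for $t=0$ reads
\[
UM_ep_i=UM_ep_{i'}.
\]
If $U\ne0$, Lemma~\ref{lem:reach} provides a reachable vector $a$ in the
row space of $U$, and then $aM_ep_i=aM_ep_{i'}$. By \eqref{eq:collide},
$aM_e\beta=0$. This is an instance of \eqref{eq:hit}, which we excluded.
So $U=0$, and all $2k$ continuations $f_y,g_y$ have the same law at the
wiretapper. By induction, they all have the same law at the receiver.
Since $Y_1$ is uniform under both strategies, $B_f=B_g$.

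Thus there is no hidden pair. By \eqref{eq:bob}, there is no perfectly
secure code with $N\ge2$ and $\lambda<1/2$. This proves part~3 and
completes the proof of Theorem~\ref{thm:sim}.\hfill$\square$

\section{Conclusion and Future Work}\label{sec:concl}

We examined when the vanishing leakage in~\cite{GZDBS26} can be improved
to zero leakage. A rank-deficient input suffices, at no cost in rate.
When the inputs induce distinct distributions at the wiretapper, such an
input is also necessary for a positive rate. For general finite channels,
neither an algorithm nor a finite-letter criterion decides the question,
even when both marginal channels are fixed. The obstruction disappears
when the encoder has local randomness.

The same positivity statements hold for message transmission with a
deterministic encoder and zero leakage. Indeed, a hidden pair defines a
binary-input memoryless channel of positive capacity whose input is
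invisible to the wiretapper, and any two strategies of a perfectly secure
transmission code with error below $1/2$ form a hidden pair. We have not
determined the optimal transmission rate for channels with a
rank-deficient input.

We made no attempt to minimize the alphabets in Theorem~\ref{thm:sim}.
Whether the problem is decidable for a binary input or a binary
legitimate output is left open.

\begin{thebibliography}{99}

\bibitem{Aga18}
M.~Agarwal, ``Non-existence of certain kind of finite-letter mutual
information characterization for a class of time-invariant Markoff
channels,'' arXiv:1804.05977, 2018.

\bibitem{AC06}
R.~Ahlswede and N.~Cai, ``Transmission, identification and common
randomness capacities for wire-tape channels with secure feedback from
the decoder,'' in \emph{General Theory of Information Transfer and
Combinatorics}, LNCS 4123, Springer, 2006.

\bibitem{AD89a}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE
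Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{AD89b}
R.~Ahlswede and G.~Dueck, ``Identification in the presence of
feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf.
Theory}, vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{AZ95}
R.~Ahlswede and Z.~Zhang, ``New directions in the theory of
identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~4, pp.~1040--1050, 1995.

\bibitem{BY89}
T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with encoder
breakdown,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2,
pp.~237--244, 1989.

\bibitem{BD20}
H.~Boche and C.~Deppe, ``Computability of the zero-error capacity of
noisy channels,'' arXiv:2010.06873, 2020.

\bibitem{BSP20}
H.~Boche, R.~F. Schaefer, and H.~V. Poor, ``Shannon meets Turing:
Non-computability and non-approximability of the finite state channel
capacity,'' arXiv:2008.13270, 2020.

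\bibitem{CMM15}
F.~P. Calmon, A.~Makhdoumi, and M.~M\'edard, ``Fundamental limits of
perfect privacy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{EP18}
D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the
transmission capability of a communication channel uncomputable,''
\emph{Nature Communications}, vol.~9, 2018.

\bibitem{GMFJD26}
V.~Gholamian, M.~A. Mross, R.~Ferrara, E.~A. Jorswieck, and C.~Deppe,
``Joint identification, transmission, and sensing over state-dependent
channels with noiseless feedback,'' arXiv:2610.19784, 2026.

\bibitem{GZDBS26}
V.~Gholamian, Y.~Zhao, C.~Deppe, H.~Boche, and R.~F. Schaefer, ``Secure
deterministic identification with feedback and sensing over
state-dependent wiretap channels,'' arXiv:2610.41646, 2026.

\bibitem{Li23}
C.~T. Li, ``Undecidability of network coding, conditional information
inequalities, and conditional independence implication,'' \emph{IEEE
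Trans. Inf. Theory}, vol.~69, no.~6, 2023.

\bibitem{MDJ26}
M.~A. Mross, C.~Deppe, and E.~A. Jorswieck, ``The second-order coding
rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.

\bibitem{Nea15}
T.~Neary, ``Undecidability in binary tag systems and the Post
correspondence problem for five pairs of words,'' in \emph{Proc. STACS},
LIPIcs vol.~30, 2015, pp.~649--661.

\bibitem{Pat70}
M.~S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Studies
in Applied Mathematics}, vol.~49, pp.~105--107, 1970.

\bibitem{RG17}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy and maximal
correlation,'' arXiv:1712.08500, 2017.

\bibitem{vN51}
J.~von Neumann, ``Various techniques used in connection with random
digits,'' \emph{National Bureau of Standards Applied Mathematics Series},
vol.~12, pp.~36--38, 1951.

\bibitem{Wil96}
A.~J. Wilkie, ``Model completeness results for expansions of the ordered
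field of real numbers by restricted Pfaffian functions and the
exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, no.~4,
pp.~1051--1094, 1996.

\end{thebibliography}

\end{document}
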